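# SAME PAIR, SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

### Optimal fidelity certificates for the Bessel ratio at every order

## Abstract

Von Mises–Fisher learning needs a log-Bessel potential together with its derivative $R_\nu=I_{\nu+1}/I_\nu$. Peng et al. replace the two by a matched elementary pair, AR/FR, and prove that its derivative error is at most $\nu^{-3}$ for $\nu\ge10/9$. A companion paper lowers this to $\nu^{-3}/4$. We determine the best possible constant for this pair and for every other truncation of the expansion behind it. For all $N\ge1$ and all $\nu>0$, the worst-case error of the $N$-term approximation is strictly smaller than the maximum of the first omitted term, and no smaller constant is valid. For AR/FR the optimal constant is $0.08345\ldots$. We also find the worst-case error for large $N$, uniformly in $\nu$, and prove a score bound that does not depend on the temperature. The proofs combine a maximum principle for the Riccati remainder with an exact integral formula over imaginary Bessel orders.

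## 1 Introduction

When a learning system replaces a special function by a formula, its guarantees on scores and losses inherit the error bound of that formula. Slack in the bound carries over to all of them.

In von Mises–Fisher (vMF) learning in dimension $p=2\nu+2$, the function to be replaced is

$$R_\nu(x)=\frac{I_{\nu+1}(x)}{I_\nu(x)}.$$

Peng et al. [1] keep three terms of its large-order expansion and integrate them in closed form. Their Theorem 2 bounds the ratio error by $\nu^{-3}$ for all $x\ge0$ and $\nu\ge10/9$. The best uniform certificate we know for this pair is $\nu^{-3}/4$ [2]. The errors sampled in [1] are about three times smaller still.

The natural candidate for the true constant is the maximum of the first omitted coefficient, since the limit $\nu\to\infty$ rules out anything smaller. It is not evident that this value suffices at finite $\nu$. The series diverges, its coefficients change sign, and its remainder satisfies a nonlinear equation. **We show that it suffices at every order and for every $\nu>0$.**

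The paper makes three contributions.

1. **Optimal certificates at every order.** Theorem 1 gives the best constant for each $N\ge1$, with no threshold on $\nu$. At $N=3$ it improves [1] by a factor of about 12 and [2] by a factor of about 3.
2. **The worst-case error at high order.** Theorem 2 gives this error up to a factor $1+o(1)$, uniformly in $\nu$. It identifies the best accuracy that any truncation can reach.
3. **Learning-level guarantees.** Corollary 3 gives the optimal Lipschitz bound for scores, and a second bound free of the feature norm and the temperature.

## 2 Paired realizations of every order

### 2.1 Potential, derivative, and score

The vMF potential $\Phi_\nu(x)=\log I_\nu(x)-\nu\log x$ satisfies $\Phi_\nu'=R_\nu$. A class with unit direction $\mathbf m$ and concentration $\kappa\ge0$ assigns to a feature $\mathbf f$, at temperature $\tau>0$, the score

$$q(\mathbf f)=\Phi_\nu(\|\kappa\mathbf m+\mathbf f/\tau\|)-\Phi_\nu(\kappa).$$

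Following [1], a replacement $(F,A)$ for $(\Phi_\nu,R_\nu)$ is *coherent* if $F'=A$.

### 2.2 The $N$-term pair

Put $z=x/\nu$, $S=\sqrt{1+z^2}$ and $t=1/S$. Define $r_0=z/(1+S)$ and

$$r_n'+\frac{r_n}{z}+\frac{2S}{z}\,r_{n+1}+\sum_{j=1}^{n}r_jr_{n+1-j}=0,\qquad n\ge0. \tag{1}$$

The first coefficients are

$$r_1=-\frac{z}{2S^2},\qquad r_2=\frac{z(4-z^2)}{8S^5},\qquad r_3=-\frac{z(z^4-10z^2+4)}{8S^8}.$$

For $n\ge2$, regard $P_n=zr_n/S=\sqrt{1-t^2}\,r_n$ as a function of $t$. Then (1) becomes the recurrence of [4, §5]:

$$P_2=\frac{t^2(1-t^2)(5t^2-1)}8,\qquad P_{n+1}=\frac{t^2(1-t^2)}2\frac{dP_n}{dt}-\frac12\sum_{j=2}^{n-1}P_jP_{n+1-j}. \tag{2}$$

By induction, $P_n$ is a polynomial of degree at most $3n$, has the parity of $n$, and is divisible by $t^2(1-t^2)$. With $s=\sqrt{\nu^2+x^2}$, set

$$A_{N,\nu}(x)=\sum_{n=0}^{N-1}\frac{r_n(x/\nu)}{\nu^n},$$

$$F_{N,\nu}(x)=s-\nu\log(\nu+s)-\frac12\log s-\sum_{n=2}^{N-1}\nu^{1-n}\int_0^{\nu/s}\frac{P_n(t)}{t^2(1-t^2)}\,dt,$$

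where the term $\frac12\log s$ is omitted for $N=1$. The integrands are polynomials, and $F_{N,\nu}'=A_{N,\nu}$. Each pair is therefore elementary and coherent, and its operation count does not depend on $\nu$. The case $N=3$ is AR/FR.

## 3 Optimal fidelity certificates

### 3.1 The best uniform bound

Write

$$e_N(\nu)=\sup_{x\ge0}|R_\nu(x)-A_{N,\nu}(x)|,\qquad C_N=\max_{z\ge0}|r_N(z)|.$$

**Theorem 1 (Optimal uniform ratio error bound).** *For every integer $N\ge1$ and every $\nu>0$,*

$$e_N(\nu)<C_N\,\nu^{-N}.$$

*The constant is best possible, since $\nu^Ne_N(\nu)\to C_N$ as $\nu\to\infty$. Moreover,*

$$C_1=\tfrac14,\qquad C_2=0.1348\ldots,\qquad C_3=0.08345\ldots,\qquad C_N\le2.2\,N!/\pi^N.$$

The proof examines the scaled remainder at a point where its modulus is largest. If that modulus were at least $C_N$, the Riccati equation would force a sum of products of lower-order terms to be large there. An exact integral formula gives two-sided estimates of the coefficients which rule this out for all $N\ge4$ at once. The first three orders are treated directly. Appendices B.1–B.5 contain the full argument.

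### 3.2 High orders and the limit of accuracy

Let $S_0=1.19967\ldots$ be the positive root of $S_0\tanh S_0=1$, and put $\gamma=\frac2\pi\cosh S_0=1.152\ldots$.

**Theorem 2 (Worst-case error at high order).** *As $N\to\infty$, uniformly in $\nu>0$,*

$$e_N(\nu)=(\gamma+o(1))\,\frac{(N-1)!}{(\pi\nu)^N}\left(1+\frac{N^2}{\pi^2\nu^2}\right)^{-1/2}.$$

*In particular, $C_N\sim\gamma\,(N-1)!/\pi^N$. As $\nu\to\infty$,*

$$\min_{N\ge1}e_N(\nu)\sim e_{\lceil\pi\nu\rceil}(\nu)\sim\gamma\,\nu^{-1/2}e^{-\pi\nu}.$$

The proof is in Appendix B.6.

### 3.3 Learning-level fidelity

Let $\widehat q_N$ be the score computed with $F_{N,\nu}$ in place of $\Phi_\nu$.

**Corollary 3 (Score and loss certificate).** *For $N\ge2$, $\nu>0$, and every class state and feature,*

$$|q(\mathbf f)-\widehat q_N(\mathbf f)|\le\delta_N:=\min\left\{\frac{C_N\|\mathbf f\|}{\tau\nu^N},\ \frac{2\zeta(N)(N-2)!}{\pi^N\nu^{N-1}}\right\}.$$

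*The constant $C_N$ in the first bound cannot be reduced. The cross-entropy changes by at most $2\delta_N$, for any number of classes and any additive class biases.*

For AR/FR, the second bound is below $0.078\,\nu^{-2}$ at every temperature. The proof is in Appendix B.7.

## 4 Comparison with earlier certificates

The table compares the three uniform certificates for AR/FR with the sampled errors reported in [1].

| Dimension $p$ | Bound of [1] | Bound of [2] | Theorem 1 | Sampled error in [1] |
|---|---|---|---|---|
| 64 | $3.36\times10^{-5}$ | $8.39\times10^{-6}$ | $2.81\times10^{-6}$ | $2.74\times10^{-6}$ |
| 512 | $6.03\times10^{-8}$ | $1.51\times10^{-8}$ | $5.04\times10^{-9}$ | $4.99\times10^{-9}$ |
| 4096 | $1.17\times10^{-10}$ | $2.91\times10^{-11}$ | $9.73\times10^{-12}$ | $9.66\times10^{-12}$ |

## 5 Discussion

Theorem 1 compares maxima, and its pointwise analogue is false. At the smaller positive zero of $r_3$, the coefficient $r_4$ is nonzero, so the three-term remainder is nonzero there for large $\nu$.

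Optimality refers to uniform bounds for the pairs $(F_{N,\nu},A_{N,\nu})$. A state-dependent allowance, such as the one in [2], can be smaller at a particular concentration. All statements concern exact arithmetic.

## 6 Conclusion

The maximum of the first omitted term bounds the error of every truncation, for every positive Bessel order, and it cannot be lowered. This determines the optimal constant for AR/FR and for each of its higher-order extensions.

## References

1. N. Peng, X. Peng, Y. He, A. Hu, C. Tan, P. Ma, Y. Gu. Same loss, different gradients. arXiv:2609.38786.
2. N. Peng, Q. Yu, J. Mao, X. Peng, Y. Gu. How accurate is accurate enough? arXiv:2609.38785.
3. F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.
4. T. M. Dunster. Liouville–Green expansions of exponential form, with an application to modified Bessel functions. arXiv:1708.00548.
5. G. Nemes. On the Borel summability of WKB solutions of certain Schrödinger-type differential equations. arXiv:2004.13367.
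6. G. Nemes. The resurgence properties of the large order asymptotics of the Hankel and Bessel functions. arXiv:1309.2209.
7. W. G. C. Boyd. Stieltjes transforms and the Stokes phenomenon. *Proc. R. Soc. Lond. A* 429, 1990.
8. D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
9. D. Ruiz-Antolín, J. Segura. A new type of sharp bounds for ratios of modified Bessel functions. arXiv:1606.02008.
10. J. Segura. Simple bounds with best possible accuracy for ratios of modified Bessel functions. arXiv:2207.02713.
11. J. Segura, S. Suzuki. Optimized bounds for the product and the ratios of modified Bessel functions. arXiv:2608.03633.
12. T. R. Scott, A. C. Gallagher, M. C. Mozer. von Mises–Fisher loss: an exploration of embedding geometries for supervised learning. ICCV, 2021.
13. G. Szegő. *Orthogonal Polynomials*, §7.31. American Mathematical Society, 1975.

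## Appendix A Related work

**Paired vMF approximations.** Scott et al. [12] obtain a potential by integrating an approximate ratio. The three-term pair, its Riccati barrier proof, and the passage from ratio error to loss error are from [1]. The constant $1/4$ is from [2]. Our maximum principle develops their barrier argument.

**Bounds for Bessel ratios.** Algebraic bounds go back to Amos [8] and have been refined through the Riccati equation [9, 10, 11]. These works construct particular upper and lower functions. Our question concerns the truncation error of the large-order series.

**Error bounds for uniform expansions.** The expansion itself is classical. Olver [3] and Dunster [4] bound its remainders at every order through integrals of the coefficients and exponential factors. Dunster's refined bounds also use further terms of the series. Nemes [5] obtains factorial bounds by Borel summation. We are not aware of an earlier proof that the maximum of the first omitted term alone suffices.

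**Tools.** Representing a remainder by a Cauchy transform of an exponentially small jump is a standard idea in exponential asymptotics. Boyd [7] and Nemes [6] give related formulas for Bessel functions. Lemma 4 is a logarithmic version, analogous to Binet's formula for $\log\Gamma$. Lemma 5 adapts the Sonin–Pólya energy method [13]. We also use Markov's inequality: a polynomial $P$ of degree at most $n$ satisfies $\max|P'|\le2n^2\ell^{-1}\max|P|$ on an interval of length $\ell$.

## Appendix B Theoretical proofs

### B.1 The remainder equation

Fix $\nu>0$. Put $E_0(z)=R_\nu(\nu z)$ and $E_{n+1}=\nu(E_n-r_n)$, so that

$$R_\nu(\nu z)-A_{N,\nu}(\nu z)=\nu^{-N}E_N(z).$$

Since $R_\nu(0)=0$ and $R_\nu(\infty)=1$, each $E_N$ with $N\ge1$ vanishes at $z=0$ and at infinity.

The Riccati equation is $\nu^{-1}(E_0'+E_0/z)=1-2E_0/z-E_0^2$. Its right side vanishes at $r_0$, so it can be written as

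$$E_0'+\frac{E_0}z+\frac{2S}zE_1+\frac{E_1^2}\nu=0.$$

Repeatedly subtract (1) and multiply by $\nu$. Using $1/z+2r_1=1/(zS^2)$, we obtain

$$E_1'+\frac{E_1}{z}+\frac{2\nu S}{z}(E_1-r_1)+E_1^2=0, \tag{3}$$

$$E_N'+\frac{E_N}{zS^2}+\frac{2\nu S}{z}(E_N-r_N)+Q_N=0\qquad(N\ge2), \tag{4}$$

where

$$Q_2=\frac{E_2^2}{\nu},\qquad Q_N=E_2E_{N-1}+\sum_{j=2}^{N-2}r_jE_{N+1-j}\quad(N\ge3). \tag{5}$$

The induction step for (5) uses $\nu(E_2E_{N-1}-r_2r_{N-1})=E_2E_N+r_{N-1}E_3$.

### B.2 An exact formula for the remainder

Let $\xi=S+\log\frac z{1+S}$. Then $d\xi/dz=S/z$, and $\xi$ ranges over $\mathbb R$. A dot denotes $d/d\xi$. At $\xi=0$ we have $S=S_0$ and $S/z=\cosh S_0>1.81$.

The functions $S^{1/2}I_\mu(\mu z)$ and $S^{1/2}K_{-\mu}(-\mu z)$ solve

$$\ddot W=(\mu^2+\psi)W,\qquad \psi=2P_2.$$

We use the Liouville–Green theorem for this equation [3, Ch. 10, Thm. 3.1; 4, Thm. 1.1]. For $\mu\ne0$ with $\pm\operatorname{Re}\mu\ge0$, there is a unique solution $W_\pm=e^{\mu\xi}h_\pm$ such that $h_\pm\to1$ and $\dot h_\pm\to0$ as $\xi\to\mp\infty$. As $|\mu|\to\infty$ in the closed half-plane, uniformly in $\xi\in\mathbb R$,

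$$h_\pm=1+\frac1{2\mu}\int_{\mp\infty}^\xi\psi+O(\mu^{-2}),\qquad L_\pm:=\frac{\dot h_\pm}{h_\pm}\sim\sum_{n\ge2}P_n\,\mu^{1-n}. \tag{6}$$

By their endpoint behavior, $W_+$ is a multiple of $S^{1/2}I_\mu(\mu z)$, and $W_-$ is a multiple of $S^{1/2}K_{-\mu}(-\mu z)$.

For $\mu=ik$ with $k>0$, the equation has real coefficients, and constancy of the Wronskian gives $\operatorname{Im}(\overline{W}_\pm\dot W_\pm)=k$. Thus neither solution vanishes, and we can write

$$W_-=\omega^{-1/2}e^{i\theta},\qquad \omega>0,\qquad\dot\theta=k\omega,\qquad \theta-k\xi\to0\ \text{ as }\xi\to+\infty.$$

Set $\rho=ie^{-\pi k-2i\theta}$ and $B_N=2(N-1)!/\pi^{N+1}$. Let $\mathbb E_N$ denote expectation over $k>0$ with density $\pi^Nk^{N-1}e^{-\pi k}/(N-1)!$.

**Lemma 4 (Remainder formula).** *For $N\ge2$ and $\nu,z>0$,*

$$\begin{aligned}\frac zSE_N&=\frac1\pi\operatorname{Re}\int_0^\infty\frac{(ik)^{N-2}}{1-ik/\nu}\,\partial_\xi\log(1+\rho)\,dk\\&=-B_N\operatorname{Re}\mathbb E_N\left[\frac{i^Ne^{-2i\theta}}{1-ik/\nu}\cdot\frac{\omega}{1+\rho}\right].\end{aligned} \tag{7}$$

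*The same expressions with $\nu=\infty$ equal $P_N$.*

*Proof.* We first check that $L_\pm$ are analytic in $\mu$ in their open half-planes. Let $U$ be $I_\mu(\mu z)$ or $K_{-\mu}(-\mu z)$, respectively, so that $(z\partial_z)^2U=\mu^2S^2U$. Suppose $U(z_1)=0$. Multiply by $\overline U$ and integrate against $dz/z$ between $z_1$ and the endpoint where $U$ decays. This gives

$$-\int|zU'|^2\,\frac{dz}z=\mu^2\int S^2|U|^2\,\frac{dz}z.$$

Then $\mu^2<0$, which is impossible for $\operatorname{Re}\mu\ne0$. Hence

$$L_\pm=\frac{z^2}{2S^3}-\mu+\frac{zU'}{SU}$$

is analytic, and it extends continuously to the imaginary axis away from $0$.

It is also bounded near $\mu=0$, locally uniformly in $z$. For $I$, the power series gives $zU'/U\to0$. For $K$, the identity $K_\lambda=\pi(I_{-\lambda}-I_\lambda)/(2\sin\pi\lambda)$ gives $U\sim-\log(-\mu)$ and $zU'\to-1$.

By (6), $L_\pm=O(1/\mu)$ at infinity, and $L_\pm(\bar\mu)=\overline{L_\pm(\mu)}$. Apply Cauchy's formula to $L_+$ in the right half-plane and Cauchy's theorem to $L_-(\mu)/(\nu-\mu)$ in the left. Subtraction gives

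$$L_+(\nu)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{L_+(ik)-L_-(ik)}{\nu-ik}\,dk. \tag{8}$$

To compute the jump, note that $I_{ik}(ikz)$ is a multiple of $J_{ik}(kz)$. As $z\to\infty$, we have $\xi=z+o(1)$ and

$$\sqrt{\pi kz/2}\,J_{ik}(kz)=\cos(kz-i\pi k/2-\pi/4)+o(1).$$

Therefore, for a constant $d$ depending on $k$,

$$W_+=d\,\bigl(W_-+ie^{-\pi k}\overline W_-\bigr)=d\,W_-(1+\rho),\qquad |d|^2(1-e^{-2\pi k})=1. \tag{9}$$

The last identity follows by comparing Wronskians. Consequently,

$$L_+(ik)-L_-(ik)=\partial_\xi\log(1+\rho)=-\frac{2ik\omega\rho}{1+\rho}.$$

This jump is bounded near $k=0$ and decays exponentially as $k\to\infty$.

The identity $I_\nu'/I_\nu=R_\nu+\nu/x$ gives $L_+(\nu)=zE_2/(\nu S)$, so (8) is (7) for $N=2$. Given (7) for $N$, let $\nu\to\infty$. By (6) and dominated convergence, we obtain the formula for $P_N$. Subtracting it and multiplying by $\nu$ gives (7) for $N+1$. $\square$

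### B.3 Amplitude and phase at imaginary order

**Lemma 5.** *For all $k>0$ and $\xi\in\mathbb R$,*

$$\text{(a)}\ \ \frac{\omega}{|1+\rho|}\le\frac{1+1/(88k^2)}{1-e^{-\pi k}},\qquad \text{(b)}\ \ |\omega-1|\le\frac1{7k^2},\qquad \text{(c)}\ \ |\theta-k\xi|\le\frac{1+|\xi|}{7k}.$$

*Proof.* **A comparison principle.** Let $Y$ be $W_+$ or $W_-$ at $\mu=ik$, and move away from the endpoint where it is normalized. Put $g=1-\psi/k^2$ and $w=|Y|^{-2}$. Suppose that $\alpha,\beta$ are continuous and piecewise smooth, start at $1$, and satisfy $\alpha\beta=g$. Suppose also that $\alpha$ is nonincreasing and $\beta$ is nondecreasing along the motion. We claim that $\alpha\le w\le\beta$.

Replace $(\alpha,\beta)$ by $(\alpha/\sigma,\sigma\beta)$ with $\sigma>1$, and set

$$G=g|Y|^2+k^{-2}|\dot Y|^2-\alpha-\beta.$$

From $|Y||\dot Y|\ge k$ and $\ddot Y=-k^2gY$, we get

$$wG\ge(w-\alpha)(w-\beta),\qquad dG=(\beta/w-1)\,d\alpha+(\alpha/w-1)\,d\beta.$$

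At the starting endpoint, $G$ tends to $2-\sigma-1/\sigma<0$. While $G<0$, we have $\alpha<w<\beta$, so $G$ is nonincreasing. Thus $G$ stays negative. Letting $\sigma\downarrow1$ proves the claim.

**The shape of $\psi$.** The function $\psi$ rises from $0$ to a maximum at $\xi_1<0$, falls to a minimum at $\xi_2=2.935\ldots$, and then rises to $0$. These points have $t^2=(6\pm\sqrt{21})/15$, and the extreme values are $3/50\pm7\sqrt{21}/450$. In particular,

$$0<-\psi(\xi_2)<\tfrac1{88},\qquad \psi(\xi_1)-\psi(\xi_2)<\tfrac17.$$

**The range $\xi\ge\xi_1$.** Put $\chi(\xi)=-\psi(\max\{\xi,\xi_2\})$. Apply the principle to $W_-$ with $\beta=1+\chi/k^2$ and $\alpha=g/\beta$. Since $\psi+\chi\ge0$, it gives

$$1-\frac{\psi+\chi}{k^2}\le\alpha\le\omega\le1+\frac{\chi}{k^2}. \tag{10}$$

This proves (a) and (b) in this range.

**The range $\xi\le\xi_1$.** If $\alpha(\xi_1)>0$, continue leftward with $\alpha$ constant and $\beta=g/\alpha$. Then $\omega\ge\alpha(\xi_1)$, an inequality that is trivial when $\alpha(\xi_1)\le0$. This gives the lower bound in (b).

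Next apply the principle to $W_+$ with $\alpha=g$ and $\beta=1$. It gives $|W_+|\ge1$, so (9) yields

$$\omega\le\frac{|1+\rho|^2}{1-e^{-2\pi k}}.$$

This implies (a), and also $\omega-1\le2/(e^{\pi k}-1)$. For $u>0$,

$$\frac{e^u-1}{u^2}\ge\frac1u+\frac12+\frac u6+\frac{u^2}{24}\ge\frac1u+\frac u3+\frac13>1.48>\frac{14}{\pi^2}.$$

Taking $u=\pi k$ completes (b).

**The phase.** We have $\theta(0)=k\int_0^\infty(1-\omega)\,d\xi$. The identity $\int_\xi^\infty\psi=(5t^3-3t)/12$ gives

$$0<\int_0^\infty\psi<0.033,\qquad\int_0^\infty\chi=-\xi_2\psi(\xi_2)-\int_{\xi_2}^\infty\psi<0.034+0.065.$$

By (10), $|\theta(0)|\le0.132/k<1/(7k)$. By (b), $|\dot\theta-k|\le1/(7k)$. Together these give (c). $\square$

### B.4 Two-sided estimates of the coefficients

**Small orders.** Clearly $C_1=1/4$. The critical points of $r_2$ satisfy $2z^4-19z^2+4=0$, which gives $C_2=0.1348\ldots$ and $r_2>-0.006$.

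The critical points of $r_3$ satisfy $3z^6-55z^4+58z^2-4=0$. They lie at $z^2\approx0.07416$, $1.044$ and $17.2$, where $|r_3|\approx0.083456$, $0.0392$ and $0.0006$. Hence $C_3=0.08345\ldots$, and $|r_3|<0.04$ for $z\ge6/5$.

From (2),

$$P_4=-\frac{t^4(1-t^2)}{128}\,(25-531t^2+1547t^4-1105t^6),$$

$$P_5=-\frac{t^5(1-t^2)}{32}\,(13-426t^2+2124t^4-3390t^6+1695t^8).$$

Evaluating $r_4$ at $t^2=3/4$ and $r_5$ at $t^2=4/5$ gives

$$C_4\ge\frac{17721}{262144}>0.067,\qquad C_5\ge0.078784. \tag{11}$$

**General orders.** For $N\ge4$, define

$$v_N=\mathbb E_N[k^{-2}]=\frac{\pi^2}{(N-1)(N-2)},\qquad\lambda_N=\zeta(N)+\frac{v_N\,\zeta(N-2)}{88},\qquad b_N=\lambda_NB_N.$$

The sequence $\lambda_N$ decreases, with $\lambda_4<1.114$, $\lambda_5<1.049$, $\lambda_6<1.024$ and $\lambda_7<1.013$. Also $b_4<0.0437$ and $b_5<0.0524$.

**Lemma 6.** *For $N\ge4$ and $\nu,z>0$,*

$$\max\{|E_N(z)|,|r_N(z)|\}\le\frac Sz\,b_N,\qquad C_N\le3Nb_N. \tag{12}$$

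*For $N\ge6$,*

$$C_N\ge1.36\,B_N. \tag{13}$$

*Proof.* The $\mathbb E_N$-expectation of the right side of Lemma 5(a) equals $\lambda_N$. With (7), this gives the first bound in (12).

By parity, $|P_N|\le b_N$ on $[-1,1]$. Since $P_N(1)=0$, Markov's inequality gives $|P_N(t)|\le9N^2b_N(1-t)$. Thus $r_N^2=P_N^2/(1-t^2)\le9N^2b_N^2$, which is the second bound.

For (13), write $\frac\omega{1+\rho}-1=(\omega-1)-\frac{\omega\rho}{1+\rho}$. By Lemma 5(a,b), its modulus has expectation at most $v_N/7+\lambda_N-1$. Hence

$$\frac{|P_N|}{B_N}\ge\left|\mathbb E_N\operatorname{Re}\bigl(i^Ne^{-2i\theta}\bigr)\right|-\frac{v_N}7-(\lambda_N-1). \tag{14}$$

*Even $N\ge6$.* Take $\xi=0$. Lemma 5(c) gives $\mathbb E_N\cos2\theta\ge1-2v_N/49$, so the right side of (14) exceeds $0.88$. Multiplying by $S/z>1.81$ proves (13).

*Odd $N\ge7$.* Take $\xi=-a$, where $a=\pi^2/(4N+4)<0.31$. The real part in (14) is now $\pm\cos X$, where

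$$X=\frac\pi2+2\theta=\frac\pi2\left(1-\frac{\pi k}{N+1}\right)+2(\theta-k\xi).$$

We have $\mathbb E_N\bigl(1-\frac{\pi k}{N+1}\bigr)^2=\frac1{N+1}$. Use $\cos X\ge1-X^2/2$, Minkowski's inequality and Lemma 5(c). They give $|P_N|/B_N\ge1-\ell_N$, with

$$\ell_N=\frac12\left(\frac{\pi}{2\sqrt{N+1}}+\frac{2(1+a)}7\sqrt{v_N}\right)^2+\frac{v_N}7+\lambda_N-1.$$

The quantities $a$, $(N+1)v_N$ and $(N+1)(\lambda_N-1)$ decrease with $N$. Hence $\ell_N/a$ decreases as well. At $N=7$ it is less than $0.357/0.308<1.16$.

Finally, $\frac{d}{d\xi}\log(S/z)=-t^3<-0.57$ for $\xi\le0$. Therefore

$$\frac{C_N}{B_N}\ge1.81\,(1+0.57a)(1-1.16a)>1.36.\qquad\square$$

### B.5 Proof of the optimal certificate

We prove $\sup_z|E_N|<C_N$ by induction on $N$. Suppose that $M=\sup_z|E_N|\ge C_N$. The supremum is attained at some $z\in(0,\infty)$, where $E_N'=0$. All functions below are evaluated at this point. For $N\ge2$, multiplying (4) by the sign of $E_N$ gives

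$$\frac{M}{zS^2}+\frac{2\nu S}{z}\,(M-|r_N|)\le|Q_N|. \tag{15}$$

Both terms on the left are nonnegative.

**Order 1.** Equation (3) excludes $E_1=M$. Thus $E_1=-M$ and

$$\frac Mz+\frac{2\nu S}z(M-|r_1|)=M^2.$$

It follows that $1/z\le M$, so $|r_1|\le1/(2z)\le M/2$. Substituting this back gives $M>\nu$. But $M=\nu(r_0-E_0)<\nu$, because $r_0<1$ and $E_0>0$.

**Order 2.** Since $Q_2\ge0$, equation (4) excludes $E_2=M$. With $E_2=-M$, it gives $2\nu(M+r_2)\le M^2/\nu$. As $r_2>-0.006>-M/2$, we get $M>\nu^2$. Order 1 and $r_1<0$ give $M=\nu(r_1-E_1)<\nu/4$. Together these force $M<1/16<C_2$.

**Order 3.** Here $|Q_3|=E_2^2<0.0183$. If $z\le6/5$, then $zS^2\le2.928$, and (15) gives $M<0.054<C_3$.

If $z>6/5$, then $M-|r_3|>0.043$. Also $M=\nu|E_2-r_2|\le2\nu C_2$, so $2\nu>0.6$. The left side of (15) then exceeds $0.025$, a contradiction.

**Orders $N\ge4$.** If $z\ge6/5$, then (12) gives $M\le1.302\,b_N$. This is below $0.057$ for $N=4$, below $0.069$ for $N=5$, and below $1.34B_N$ for $N\ge6$. Each case contradicts (11) or (13).

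So $z<6/5$, and hence $zS^2<2.928$ and $S^3<3.82$. By (15), it suffices to show that $zS^2|Q_N|<C_N$.

By (5), $Q_N$ contains one product for each ordered pair $(j,l)$ with $j,l\ge2$ and $j+l=N+1$. A factor of index $j$ is either $r_j$ or $E_j$. By induction its modulus is at most $C_j$. If $j\ge4$, it is also at most $Sb_j/z$. Using $C_2<0.135$ and $C_3<0.084$, we find

$$zS^2|Q_4|\le2(2.928)C_2C_3<0.0665<C_4,$$

$$zS^2|Q_5|\le2(3.82)C_2b_4+2.928\,C_3^2<0.066<C_5.$$

For $N\ge6$, the four products with an index equal to $2$ or $3$ contribute at most

$$7.64\,(C_2b_{N-1}+C_3b_{N-2})\le7.64\left(\frac{0.135\,\pi\lambda_{N-1}}{N-1}+0.084\,v_N\lambda_{N-2}\right)B_N. \tag{16}$$

This is below $1.04B_N$ for $N=6$, and below $0.78B_N$ for $N\ge7$.

There remain $N-6$ products with both indices at least $4$. If $j\le l$ are the indices of such a product, it contributes at most

$$S^3\min\{S/z,\,3j\}\,b_jb_l\le3.3\,j\,b_jb_l.$$

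Indeed, $S^3<1.1$ for $z\le1/4$, and the convex function $S^4/z$ is below $5$ on $[1/4,6/5]$. Moreover, $j\le(N+1)/2$ and

$$\frac{B_jB_l}{B_N}=\frac2{\pi^2}\binom{N-1}{j-1}^{-1}\le\frac2{\pi^2}\binom{N-1}{3}^{-1}.$$

Since $\lambda_j\lambda_l<1.114^2$, these products contribute in total at most

$$\frac{2.5\,(N+1)(N-6)}{(N-1)(N-2)(N-3)}\,B_N\le\frac{2.5}{N-1}\,B_N. \tag{17}$$

Thus $zS^2|Q_N|<1.04B_N$ for $N=6$, and $zS^2|Q_N|<1.2B_N$ for $N\ge7$. By (13), both bounds are smaller than $C_N$. This completes the induction.

For optimality, the bound at order $N+1$ gives $\sup_z|E_N-r_N|<C_{N+1}/\nu$. Hence $\nu^Ne_N(\nu)\to C_N$. The estimate $C_N\le2.2\,N!/\pi^N$ follows from (12) for $N\ge4$, and from the listed values for $N\le3$. This proves Theorem 1. $\square$

### B.6 Proof of the high-order asymptotics

All error terms as $N\to\infty$ are uniform in $\nu$. Put $D=1-iN/(\pi\nu)$. We must show that

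$$\sup_z|E_N|=(\cosh S_0+o(1))\,B_N/|D|.$$

We have

$$\left|\frac D{1-ik/\nu}-1\right|\le\left|1-\frac N{\pi k}\right|,$$

and the right side has $L^2(\mathbb E_N)$-norm $O(N^{-1/2})$. Equation (7), Lemma 5 and the Cauchy–Schwarz inequality therefore give, for all $z$,

$$\frac zS|E_N|\le(1+o(1))\frac{B_N}{|D|}. \tag{18}$$

Since $\mathbb E_Ne^{-2ik\xi}=(1+2i\xi/\pi)^{-N}$, they also give, for $|\xi|\le1$,

$$\frac zSE_N=-\frac{B_N}{|D|}\left(\operatorname{Re}\left[\frac{i^N|D|}{D}\Bigl(1+\frac{2i\xi}\pi\Bigr)^{-N}\right]+o(1)\right). \tag{19}$$

**Lower bound.** Choose $\xi=O(1/N)$ so that the square bracket in (19) is real. Its modulus tends to $1$, while $S/z\to\cosh S_0$.

**Upper bound.** Fix $\eta\in(0,1)$. On $\xi\ge-\eta$ we use (18), noting that the maximum of $S/z$ there tends to $\cosh S_0$ as $\eta\to0$. It remains to show that $E_N=o(B_N/|D|)$ on $\xi\le-\eta$.

Use (6) for large $k$ and Lemma 5(a) for bounded $k$. Uniformly in $\xi$,

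$$\frac{\omega e^{-2i\theta}}{1+\rho}=\frac{W_-^{-2}}{1+\rho}=e^{-2ik\xi}\left(1+\frac{c(\xi)}k\right)+O(k^{-2}+k^{-3}),$$

where $c$ is bounded. For $\xi\le-\eta$, the expectation of the main term is $O(|1+2i\eta/\pi|^{-N})$. Hence $P_N=O(B_N/N^2)$ on the corresponding interval of $t$, which is fixed and ends at $t=1$. Markov's inequality on this interval gives $P_N=O(B_N(1-t))$. Multiplying the two bounds and dividing by $1-t^2$ yields $r_N=O(B_N/N)$.

Now consider the maximum of $|E_N|$ on $\xi\le-\eta$. If it occurs at $\xi=-\eta$, it is $o(B_N)$ by (19). If it occurs in the interior, (4) bounds it by $\max\{|r_N|,\,zS^2|Q_N|\}$. Since $z<6/5$ here, this is $O(B_N/N)$ by (16) and (17).

Thus $E_N=o(B_N)$ in this region. The same estimates at order $N-1$ give $E_N=\nu(E_{N-1}-r_{N-1})=o(\nu B_N/N)$. Together they give $E_N=o(B_N/|D|)$, which proves the first assertion of Theorem 2. Letting $\nu\to\infty$ gives the asymptotics of $C_N$.

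**The best truncation.** With $T_N=(N-1)!/(\pi\nu)^N$, the first assertion reads

$$e_N(\nu)=(\gamma+o(1))\,(T_N^{-2}+T_{N-1}^{-2})^{-1/2}.$$

The minimum of $T_N$ occurs at $N=\lceil\pi\nu\rceil$. There, Stirling's formula gives $T_{N-1}\sim T_N\sim\sqrt{2/\nu}\,e^{-\pi\nu}$. Bounded values of $N$ cannot compete, because $e_N(\nu)\sim C_N\nu^{-N}$ for each of them. This proves Theorem 2. $\square$

### B.7 Proof of the score and loss certificate

Let $\varrho=\|\kappa\mathbf m+\mathbf f/\tau\|$. Then

$$q-\widehat q_N=\int_\kappa^\varrho(R_\nu-A_{N,\nu})\,dx=\nu^{1-N}\int_{\xi(\kappa/\nu)}^{\xi(\varrho/\nu)}\frac zSE_N\,d\xi.$$

Since $|\varrho-\kappa|\le\|\mathbf f\|/\tau$, Theorem 1 gives the first bound. For its optimality, place $\kappa/\nu$ at a maximizer of $|r_N|$, let $\mathbf f\to0$ along $\mathbf m$, and then let $\nu\to\infty$.

For the second bound, we may assume by continuity that $\kappa,\varrho>0$. Insert the first form of (7). The jump is bounded near $k=0$ and decays exponentially, locally uniformly in $\xi$, so we may integrate in $\xi$ first. At each endpoint, $|\log(1+\rho)|\le-\log(1-e^{-\pi k})$. Therefore

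$$|q-\widehat q_N|\le\frac{2}{\pi\nu^{N-1}}\sum_{n\ge1}\frac1n\int_0^\infty k^{N-2}e^{-n\pi k}\,dk=\frac{2\zeta(N)(N-2)!}{\pi^N\nu^{N-1}}.$$

Finally, as in [1], if every score moves by at most $\delta_N$, then the target score and the log-sum-exp each move by at most $\delta_N$. The cross-entropy therefore changes by at most $2\delta_N$. $\square$
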